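# Parallel EigenGame Can Be Exponentially Slower Than Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized EigenGame computes the top-$k$ solution of a symmetric generalized eigenvalue problem (SGEP) from minibatches, with $k$ players learning at the same time. Parallel play is usually viewed as sequential deflation with a warm start. We show that this view can fail by a factor exponential in $k$.

Fix $k$ and any range $[q,1]$ of step sizes. We construct bounded, unbiased, i.i.d. streams of positive definite matrices with eigengap $g\to0$, fixed condition number, and dimension $\mathcal O(g^{-8})$. For every schedule in the range, sequential play finds the top-$k$ eigenspace in $\mathcal O(k\,g^{-1}\log(1/g))$ iterations. Parallel play, with the same update and the same data, takes $\Theta(g^{-k}\log(1/g))$. The cause is a queue: while a player waits for its parents, minibatch noise erases the part of its initialization that it will later need.

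## 1 Introduction

Given a symmetric matrix $A$ and a positive definite matrix $B$, the SGEP asks for solutions of
$$Av=\lambda Bv. \tag{1}$$
Canonical correlation analysis, linear discriminant analysis and normalized spectral clustering are instances. Gemp, Chen and McWilliams (2023) cast the top-$k$ problem as a game in which player $i$ seeks a large Rayleigh quotient and is penalized for overlapping with its *parents*, the players $j<i$. Their stochastic algorithm, $\gamma$-EigenGame, can be run in two ways.

**Sequential play:** Each player learns alone while its parents are frozen. This is a form of deflation.

**Parallel play:** Every player updates on every minibatch. This is the proposed method, and a main reason for formulating the problem as a game.

Gemp et al. (2023, Appx. G.2) argue that parallel play gives each child a warm start, and they support this with fixed step size experiments. If the argument held in general, a running time bound for one player with accurate parents would extend to the whole game at the cost of a factor of about $k$.

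We show that no such reduction exists. Our contributions are:

- A stream on which parallel play needs $\Theta(g^{-i}\log(1/g))$ iterations to find its $i$th direction, for every $i\le k$.
- A proof that sequential play needs only $\mathcal O(g^{-1}\log(1/g))$ iterations per direction on that stream.
- As a consequence, the impossibility of any iteration bound for parallel play with non-vanishing step sizes that is polynomial in the dimension and the inverse gap, even allowing an arbitrary prefactor depending on $k$.

This is a worst-case result, and it has two limitations. The step sizes may range over any prescribed number of orders of magnitude, but they may not tend to zero. The top eigenvalue has multiplicity $k$, and its eigenspace is free of noise. We do not settle the complexity of full-batch play, of vanishing step sizes, or of spectra whose top $k$ eigenvalues are all well separated.

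## 2 Generalized EigenGame: Players, Updates, and a Hard Stream

We study Algorithm 2 of Gemp et al. (2023) with one machine per player. At iteration $t$ the players receive $B$ and an unbiased estimate $A_t$ of $A$.

Player $i$ holds a unit vector $v_i$, initialized independently and uniformly on the sphere. It also holds an auxiliary variable $[B\hat v]_i$, initialized to $v_i$, which we write as $Bz_i$. Let $b_i=v_i^\top Bv_i$, and let a superscript $+$ denote the next iterate. The update is
$$
\begin{aligned}
\theta_{ij}&=\frac{v_i^\top A_tv_j}{\max(v_j^\top Bz_j,\rho)},\\
F_i&=\underbrace{b_iA_tv_i-(v_i^\top A_tv_i)Bv_i}_{\text{reward}}-\sum_{j<i}\underbrace{\theta_{ij}\big[b_iBz_j-(v_i^\top Bz_j)Bv_i\big]}_{\text{penalty}},\\
v_i^+&=(v_i+\eta_tF_i)/\nu_i,\qquad z_i^+=(1-\gamma_t)z_i+\gamma_tv_i .
\end{aligned}\tag{2}
$$
The clipping level $\rho$ is any number in $(0,\sigma_{\min}(B)]$. Because $F_i\perp v_i$, the normalizer is $\nu_i=(1+\eta_t^2\|F_i\|^2)^{1/2}\ge1$.

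We measure progress with their subspace error. Let $U$ be the orthogonal projector onto the top-$k$ eigenspace of $B^{-1/2}AB^{-1/2}$. Let $P_t$ be the projector onto the span of $B^{1/2}v_1,\dots,B^{1/2}v_k$ at iteration $t$. Then
$$\operatorname{err}(t)=1-\tfrac1k\operatorname{tr}(UP_t).$$

**Definition 1 (Gated Stream).** Fix $k\ge2$, $q\in(0,1]$, and small numbers $\delta,g>0$. Set
$$\beta=q/1000,\qquad \sigma=\sqrt{\delta/2},\qquad D=2\lceil g^{-8}\rceil,\qquad \ell=\log(1/g).$$
Write vectors as $v=(x,h,n)\in\mathbb R^k\times\mathbb R\times\mathbb R^D$, and call the three blocks the **signal**, the **gate** and the **bulk**. Let
$$B=\operatorname{diag}(\beta I_k,\ 1,\ I_D),\qquad A=\operatorname{diag}\big((1+\delta+g)\beta I_k,\ 1+\delta,\ I_D\big),$$
and let $A_t=A+\Xi_t$, where
$$\Xi_t=\begin{bmatrix}0&0&0\\0&0&g^2w_t^\top\\0&g^2w_t&\sigma R_t\end{bmatrix}.$$
Here $w_t$ is a uniformly random unit vector in $\mathbb R^D$, and $R_t$ is the reflection in a uniformly random subspace of dimension $D/2$. All draws are independent.

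**Lemma 1 (Well-posed Stream).** *The matrices $A_t$ are i.i.d., unbiased and positive definite, with $\|A_t-A\|\le\sigma+g^2$. The condition number of $B$ is $1000/q$. The top-$k$ generalized eigenspace is the signal block, and $\lambda_k-\lambda_{k+1}=g$.*

*Proof.* Both $w_t$ and $R_t$ have mean zero and norm one. The noise acts only on the gate and bulk, where $A\succeq I$. The generalized eigenvalues of the three blocks are $1+\delta+g$, $1+\delta$ and $1$. ∎

In the next two theorems, $\delta$ is any sufficiently small constant depending on $k$ and $q$, and $g$ is sufficiently small given $(k,q,\delta)$. The constants $c,C>0$ depend only on $(k,q,\delta)$. The step sizes $\eta_t,\gamma_t$ are arbitrary deterministic sequences in $[q,1]$.

**Theorem 1 (Parallel Play).** *With probability at least $1-C/\ell$, parallel play on the gated stream satisfies, for every $i\in\{1,\dots,k\}$,*
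$$
\begin{aligned}
\operatorname{err}(t)&\ge1-\tfrac{i-1}{k}-Cg^2&&\text{for all } t\le c\,g^{-i}\ell,\\
\operatorname{err}(t)&\le1-\tfrac{i}{k}+Cg^2&&\text{for all } t\in[\,Cg^{-i}\ell,\ g^{-k-1}\,].
\end{aligned}
$$

**Theorem 2 (Sequential Play).** *Let each player in turn run update (2) for $\lceil100\ell/(q\beta g)\rceil$ iterations from its random initialization, with its parents frozen. With probability at least $1-C/\ell$, the final subspace error is at most $Cg^2$.*

The error of parallel play therefore descends a staircase, and each stair is about $1/g$ times longer than the last. Even error below $1/2$ requires $g^{-\Omega(k)}$ iterations. The dimension is $\mathcal O(g^{-8})$ for every fixed $k$, so no polynomial in the dimension and $1/g$ with degree independent of $k$ bounds the running time. The failure is not a noise floor, since parallel play does eventually reach error $Cg^2$.

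## 3 Analysis: A Queue at the Gate

We first describe the mechanism. A player in the bulk is moved around by $R_t$, and renormalization shrinks its other coordinates by a factor of about $1-\eta^2\delta/4$ per iteration. The reward expands its gate coordinate by about $1+\eta\delta$, which overcomes the shrinkage. It expands the signal coordinates by only about $1+\eta\beta\delta$, which does not. This is where we use $B\ne I$.

A player can therefore reach the signal only by way of the gate, where there is almost no noise. There its signal component grows slowly, at rate $\eta\beta g$. The penalties keep the players nearly $B$-orthogonal, so one player occupies the gate while the rest wait in the bulk. After a wait of $T$ iterations, a player's signal component in the directions not yet found is $e^{-\Theta(T)}$. It then needs $\Theta(T/g)$ iterations at the gate, and the players behind it wait that much longer.

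**Conventions.** We choose $\delta$ small given $(k,q)$, and then $g$ small given $\delta$. Constants in $\mathcal O(\cdot)$ depend only on $(k,q)$. We write $\eta$ for $\eta_t$ and $s_i$ for $\|n_i\|$. The *length* of a range of iterations is the sum of its step sizes $\eta_t$. A range of length $L$ contains between $L$ and $L/q$ iterations.

Let $E_i\subset\mathbb R^k$ be the span of the *initial* signal components $x_1,\dots,x_i$, with $E_0=\{0\}$. Almost surely $\dim E_i=i$. Let $\Pi_i$ be the projector onto the orthogonal complement of $E_{i-1}$ in the signal block, and put
$$r_i=\|\Pi_ix_i\|,\qquad o_i=x_i-\Pi_ix_i.$$
Thus $r_i$ is the size of the part of player $i$'s signal that is new relative to its parents.

Call a run *regular* if initially
$$\|x_i\|\le\ell g^4,\qquad |h_i|\ge g^5,\qquad r_i\ge g^5\qquad\text{for all } i,\tag{3}$$
and if, at every iteration $t\le g^{-k-1}$,
$$|n_i^\top R_tn_j|\le\ell g^4s_is_j,\qquad |w_t^\top n_i|\le\ell g^4s_i\qquad\text{for all } i,j.\tag{4}$$
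Appx. A shows that a run is regular with probability $1-\mathcal O(1/\ell)$. The lemmas below concern the first $g^{-k-1}$ iterations of a regular run. They apply to parallel play, and to the active player in sequential play. They are proven in Appx. B–D.

**Lemma 2 (Near Orthogonality).** *At every iteration and for all $j<i$, we have $v_i^\top Bv_j=\mathcal O(\delta)$ and $\theta_{ij}=\mathcal O(\delta)$. Moreover, every player satisfies*
$$\|z_i-v_i\|=\mathcal O(\sqrt\delta),\qquad \nu_i=1+\tfrac14\eta^2\delta\,b_i^2s_i^2+\mathcal O(\delta^{3/2}).$$

Next, we track how much of the signal outside $E_{i-1}$ is held by any player. For a large constant $\Lambda=\Lambda(k,q)$, define
$$\Phi_i=\max_{j\ge i}\ \Lambda^{-j}\max\big(\|\Pi_iv_j\|,\ \tfrac12\|\Pi_iz_j\|\big).$$
Note that $\Phi_{i+1}\le\Phi_i$ and $r_i\le\Lambda^k\Phi_i$.

**Lemma 3 (Erasure).** *The signal components of $v_j$ and $z_j$ remain in $E_j$. At every iteration,*
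$$e^{-\eta\delta}\le r_i^+/r_i\le e^{2\beta\eta\delta},\qquad \Phi_i^+\le e^{2\beta\eta\delta}\,\Phi_i .$$
*After the iteration, every term of $\Phi_i$ that involves an auxiliary variable is at most $e^{-200\beta\eta\delta}\Phi_i$. So is the term of every $v_j$ that had $s_j\ge0.99$.*

**Definition 2 (Finished Player).** Write $v^H=(h,n)$ for the non-signal part of a vector. Player $i$ is *finished* if
$$\|v_i^H\|\le g^6,\qquad \|z_i^H\|\le2g^6,\qquad \|o_i\|\le g^3.$$

**Lemma 4 (Passage Through the Gate).** *Suppose that all parents of a player are finished from some iteration on. We drop the player's index.*

*(a) After $\mathcal O(\ell)$ further iterations, $\|o\|\le g^3$. Once this inequality holds, it persists. The remaining parts assume it.*

*(b) Except with probability $\mathcal O(1/\ell)$, within $\ell^5$ iterations either $|h|\ge\ell^2g^6$ or $r\ge g$.*

*(c) If $|h|\ge\ell^2g^6$, then within length $15\ell/\delta$ either $s\le g$ or $r\ge g$.*

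*(d) The inequality $s\le g$ persists. If $s\le g$ and $r^2\le\frac12$, then $e^{\eta\beta g/3}\le r^+/r\le e^{2\eta\beta g}$.*

*(e) If $s\le g$ and $r\ge g$, the player is finished within length $28\ell/(\beta g)$. A finished player stays finished.*

Finally, we relate these quantities to the subspace error.

**Lemma 5 (Subspace Error).** *In parallel play, $\operatorname{err}\ge1-\frac{i-1}k-\mathcal O(\Phi_i^2)$. In either mode, if players $1,\dots,i$ are finished, then $\operatorname{err}\le1-\frac ik+\mathcal O(g^{12})$.*

*Proof.* By Lemma 2, the unit vectors $B^{1/2}v_j/\sqrt{b_j}$ have Gram matrix $I+\mathcal O(\delta)$. Since $\Pi_iv_j=0$ for $j<i$,
$$\operatorname{tr}(UP_t)\le\dim E_{i-1}+\operatorname{tr}(\Pi_iP_t)\le i-1+\mathcal O(\Phi_i^2).$$
If the first $i$ players are finished, the projector $P'\preceq P_t$ onto their $i$ vectors satisfies $\operatorname{tr}((I-U)P')=\mathcal O(g^{12})$. ∎

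*Proof of Theorem 2.* Assume inductively that the parents of the active player are finished. By (3), it starts with $\|o\|\le g^3$, $|h|\ge\ell^2g^6$ and $g^5\le r\le\ell g^4$.

Over length $15\ell/\delta$, Lemma 3 keeps $r$ in $[g^{20},g)$. Lemma 4(c) therefore gives $s\le g$ within that length. By (d), $r$ reaches $g$ within a further length $58\ell/(\beta g)$. By (e), the player is finished within total length $100\ell/(\beta g)$ and stays finished. Lemma 5 completes the proof. ∎

*Proof of Theorem 1.* Let $L_i=3\ell(\delta/g)^{i-1}$. We construct iterations $0=S_1<S_2<\dots<S_{k+1}$ such that the players $j<i$ are finished from $S_i$ on, and such that for $i\le k$,
$$\Phi_i\le e^{-L_i}\quad\text{at iteration } S_i.\tag{5}$$
For $i=1$, this follows from (3). Given $S_i$, we follow player $i$ through three phases.

**1. Entering the gate.** Apply Lemma 4(a)–(c). If $i=1$, then (3) lets us skip (a) and (b), and over length $15\ell/\delta$ the potential $\Phi_1$ grows by at most $e^{30\beta\ell}\le e^{0.03\ell}$. If $i\ge2$, then $\Phi_i$ grows by at most $e^{\mathcal O(\ell^5)}$, whereas $L_i\ge3\ell\delta/g$. In both cases, throughout this phase,
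$$\Phi_i\le e^{-0.9L_i},\qquad r_i\le\Lambda^ke^{-0.9L_i}\le g\,e^{-L_i/2}.$$
The alternative $r_i\ge g$ is thus excluded. Except with probability $\mathcal O(1/\ell)$, we reach an iteration $t_i$ with $s_i\le g$. Here $t_1\le C\ell$ and $t_i\le S_i+C\ell^5$.

**2. Occupying the gate.** Let $T_i$ be the first iteration after $t_i$ with $r_i\ge g$. By Lemma 4(d),
$$\text{the range }[t_i,T_i)\text{ has length at least }\frac{L_i}{4\beta g}.\tag{6}$$
We claim that throughout this range $\Phi_i\le2g$, and $s_j\ge0.99$ for every $j>i$.

Suppose $\Phi_i\le2g$ at some iteration of the range, as holds at $t_i$. For $j>i$, we bound each component of $v_j$ outside the bulk.

- The vector $v_i$ is within $\mathcal O(g)$ of the gate axis, so Lemma 2 gives $|h_j|=\mathcal O(\delta)$.
- The signal components of the finished players form a nearly orthonormal basis of $E_{i-1}$. By Lemma 2, the component of $x_j$ in $E_{i-1}$ is $\mathcal O(\delta)$.
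- The rest of $x_j$ has norm at most $2\Lambda^kg$.

Hence $s_j\ge0.99$. By Lemma 3, every term of $\Phi_i^+$ other than $\Lambda^{-i}r_i^+$ is at most $\Phi_i$. That remaining term is at most $2g$. The claim follows by induction.

For $i<k$, the claim shows that every term of $\Phi_{i+1}$ contracts at every iteration of the range. Lemma 3 and (6) give
$$\Phi_{i+1}\le\exp(-50\,\delta L_i/g)\quad\text{at iteration } T_i.$$

**3. Leaving the gate.** By Lemma 4(e), player $i$ is finished at an iteration $S_{i+1}$ within length $28\ell/(\beta g)$ of $T_i$. We need no control over the positions of the other players in this phase. By Lemma 3, $\Phi_{i+1}$ grows by at most
$$\exp(56\,\delta\ell/g)\le\exp(19\,\delta L_i/g).$$
Thus $\Phi_{i+1}\le e^{-\delta L_i/g}=e^{-L_{i+1}}$ throughout $[T_i,S_{i+1}]$. This proves (5) for $i+1$.

**Lower bound.** The three phases, together with $\Phi_{j+1}\le\Phi_j$, show that $\Phi_i\le2g$ at every iteration up to $T_i$. By (6), $T_i\ge\delta^{i-1}g^{-i}\ell$. Lemma 5 gives the first inequality.

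**Upper bound.** By (3) and Lemma 3, $r_i\ge g^5e^{-\delta t_i}$ at iteration $t_i$. Lemma 4(d,e) then gives $S_{i+1}\le C(t_i+\ell)/g$. By induction, $S_{i+1}\le Cg^{-i}\ell$ after enlarging $C$. In particular, every phase ends before iteration $g^{-k-1}$, so the lemmas apply throughout. Lemma 5 gives the second inequality. ∎

**Distinct Eigenvalues.** The Nash theorem of Gemp et al. (2023) assumes distinct top eigenvalues. We can meet this assumption by adding $\epsilon\operatorname{diag}(k,\dots,1)$ to the signal block of $A$, which leaves the top-$k$ eigenspace unchanged. For fixed $g$ and $\rho$, the first $g^{-k-1}$ iterates are uniformly continuous in $\epsilon$ over the compact set of initializations, noise values and schedules. Both theorems therefore persist for sufficiently small $\epsilon>0$. This argument does not give polynomially large gaps among the top eigenvalues.

## 4 Related Work

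Gemp et al. (2021) introduced EigenGame for PCA, with finite-time guarantees for sequential, full-batch play. Gemp et al. (2022) gave an unbiased update and an asymptotic analysis of parallel play. For the SGEP, Gemp et al. (2023) state asymptotic convergence in the full-batch case and conjecture it for a smoothed stochastic variant. Our theorem concerns running time and is consistent with these statements.

Chapman et al. (2022) observed that convergence with exact parents does not by itself control a player whose parents are still moving. Theorems 1 and 2 show how large the difference can be. To our knowledge, they give the first superpolynomial separation between parallel and sequential play in an EigenGame.

For PCA, there are positive results on learning many directions together. These include the analysis of block Oja iteration by Allen-Zhu and Li (2017) and the parallel deflation method of Liao et al. (2025). Bhatia et al. (2018) and Gao et al. (2019) give streaming guarantees for the leading generalized eigenvector or canonical pair. These results concern other algorithms, and the streaming ones tune their parameters to the eigengap.

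Two ingredients of our construction have precedents. First, multiplicative noise can stabilize an unstable equilibrium (Arnold et al., 1983), an effect studied for stochastic gradient descent by Ziyin et al. (2022) and Chen et al. (2023). Second, geometrically growing residence times are familiar from heteroclinic cycles (May and Leonard, 1975). They also drive the exponential lower bound of Du et al. (2017) for gradient descent. Anagnostides et al. (2026) prove exponential lower bounds for regularized learning in potential games.

Du et al. build their chain of saddles into the objective. Our pencil has only three distinct eigenvalues, and each player's own problem is easy. The chain comes from the players competing for one direction.

## 5 Conclusion

We showed that, for step sizes in any fixed range, parallel $\gamma$-EigenGame can need $\Theta(g^{-k}\log(1/g))$ iterations where deflation needs $\mathcal O(k\,g^{-1}\log(1/g))$. On our stream, a child that learns alongside its parents loses its overlap with the directions they have not found, so its untouched random initialization is a far better starting point. Whether a superpolynomial slowdown can occur with full batches or optimally tuned vanishing step sizes remains open.

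## References

- Z. Allen-Zhu and Y. Li. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. FOCS, 2017.
- I. Anagnostides, I. Panageas, N. Patris and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.
- L. Arnold, H. Crauel and V. Wihstutz. Stabilization of linear systems by noise. SIAM J. Control Optim., 1983.
- K. Bhatia, A. Pacchiano, N. Flammarion, P. Bartlett and M. Jordan. Gen-Oja: a two-time-scale approach for streaming CCA. arXiv:1811.08393, 2018.
- J. Chapman, A. Lawry Aguila and L. Wells. A generalized EigenGame with extensions to multiview representation learning. arXiv:2211.11323, 2022.
- F. Chen, D. Kunin, A. Yamamura and S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.
- S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.
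- C. Gao, D. Garber, N. Srebro, J. Wang and W. Wang. Stochastic canonical correlation analysis. JMLR, 2019.
- I. Gemp, B. McWilliams, C. Vernade and T. Graepel. EigenGame: PCA as a Nash equilibrium. ICLR, 2021.
- I. Gemp, B. McWilliams, C. Vernade and T. Graepel. EigenGame unloaded: when playing games is better than optimizing. ICLR, 2022.
- I. Gemp, C. Chen and B. McWilliams. The symmetric generalized eigenvalue problem as a Nash equilibrium. ICLR, 2023. arXiv:2206.04993.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- F. Liao, W. Su and A. Kyrillidis. Provable model-parallel distributed principal component analysis with parallel deflation. CPAL, 2025.
- R. May and W. Leonard. Nonlinear aspects of competition between three species. SIAM J. Appl. Math., 1975.
- L. Ziyin, B. Li, J. Simon and M. Ueda. SGD can converge to local maxima. ICLR, 2022.

## Appendix A Preliminaries: Regular Runs and Block Updates

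### A.1 Runs Are Regular

We use Lévy's inequality (Ledoux, 2001). If $u$ is uniform on $\mathcal S^{D-1}$ and $f$ is 1-Lipschitz, then
$$\Pr(|f(u)-\mathbb Ef|>\tau)\le2e^{-c_0D\tau^2}$$
for a universal constant $c_0>0$.

The iterates at time $t$ are independent of $(R_t,w_t)$. For a fixed unit vector $a$, the variable $a^\top R_ta$ has the law of $u^\top Ru$ for a fixed traceless reflection $R$. This is a 2-Lipschitz function of $u$ with mean zero. Polarization extends the resulting bound to $a^\top R_ta'$, and $w_t^\top a$ is covered directly.

Each inequality in (4) thus fails with conditional probability $\mathcal O(e^{-c_0\ell^2/4})$. This is smaller than every power of $g$, so a union bound over $t\le g^{-k-1}$ applies.

For (3), we have $\mathbb E\|x_i\|^2\le kg^8$, so Markov's inequality gives the first condition. The other two follow because a uniform unit vector's component along an independent direction has density $\mathcal O(\sqrt D)$. It is therefore smaller than $g^5$ in magnitude with probability $\mathcal O(g)$.

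### A.2 The Update in Blocks

Fix a player and drop its index. Sums run over its parents. Define
$$a=v^\top(A-B)v=\delta(b-s^2)+g\beta\|x\|^2,\qquad \psi=-v^\top\Xi_tv+\sum_j\theta_j\,v^\top Bz_j.$$
The reward is unchanged when $B$ is subtracted from $A_t$. Hence
$$F=b(A-B)v+b\,\Xi_tv+(\psi-a)Bv-b\sum_j\theta_jBz_j.\tag{7}$$
Using $b=\beta\|x\|^2+h^2+s^2$, the blocks of $F$ are
$$F^x=\beta\big(gh^2+(\delta+g)s^2+\psi\big)x-b\beta\sum_j\theta_jz_j^x,\tag{8}$$
$$F^h=\big(\delta s^2-g\beta\|x\|^2+\psi\big)h+bg^2w_t^\top n-b\sum_j\theta_jz_j^h,\tag{9}$$
$$F^n=(\psi-a)n+b\sigma R_tn+bg^2hw_t-b\sum_j\theta_jz_j^n.\tag{10}$$
On a regular run, $v_i^\top\Xi_tv_j=\mathcal O(g^2)$ for all $i,j$. We will also use $\beta\le b\le1$.

## Appendix B Near Orthogonality

*Proof of Lemma 2.* *Approach:* The penalty contracts a player's overlaps with its parents at a rate independent of $\delta$. Everything else perturbs them by $\mathcal O(\delta)$, or by a multiple of the parents' own overlaps.

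Let $u_i=(v_i^\top Bv_j/\sqrt{b_j})_{j<i}$. We prove by induction on time that
$$\|z_i-v_i\|\le K_0\sqrt\delta,\qquad \|u_i\|\le K_i\delta,\tag{11}$$
for constants $K_0$ and $1\le K_1\le\dots\le K_k$ chosen below. We then take $\delta$ small enough that $K_0\sqrt\delta\le\beta/2$ and $K_k\sqrt\delta\le1$. Until the last paragraph of this proof, implied constants do not depend on $K_1,\dots,K_k$.

Initially $\|z_i-v_i\|\le\|x_i\|/\beta\le\sqrt\delta$. In parallel play the initial overlaps have second moment at most $g^8$. They are therefore at most $g$ except with probability $\mathcal O(g^6)$, and we include this event in the definition of a regular run. In sequential play, (3) bounds the initial overlaps with finished parents directly. So (11) holds initially.

Assume (11) at the current iteration. The denominators in $\theta_{ij}$ are at least $\beta/2$, and all overlaps are at most $\sqrt\delta$. Thus $\theta_{ij}=\mathcal O(\sqrt\delta)$ and, by (7), $\|F_i\|=\mathcal O(\sqrt\delta)$. These bounds do not depend on $K_0$.

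It follows that $\|v_i^+-v_i\|\le C_0\sqrt\delta$ for a constant $C_0$, and so
$$\|z_i^+-v_i^+\|\le(1-q)\|z_i-v_i\|+C_0\sqrt\delta.$$
The choice $K_0=\max(1,C_0/q)$ preserves the first part of (11).

Since $\rho\le\beta\le b_j$, the denominator of $\theta_{ij}$ is $b_j+\mathcal O(\sqrt\delta)$. Consequently $\theta_{ij}=v_i^\top Bv_j/b_j+\mathcal O(\delta)$ and $\psi_i=\mathcal O(\delta)$. For any $j\ne i$, equation (7) and the identity $B\Xi_t=\Xi_t$ give
$$v_j^\top BF_i=-b_i\sum_{l<i}\frac{v_i^\top Bv_l}{b_l}\,v_j^\top B^2v_l+\mathcal O(\delta).\tag{12}$$

Now expand $(v_i+\eta F_i)^\top B(v_j+\eta F_j)$ for $j<i$. The term quadratic in $\eta$ is $\mathcal O(\delta)$. By (12), $v_i^\top BF_j=\mathcal O(\delta+\|u_j\|)$, and this term is absent if the parent is frozen. Also $\nu_i\nu_j=1+\mathcal O(\delta)$ and $b_j^+=b_j+\mathcal O(\sqrt\delta)$. We obtain
$$u_i^+=(I-\eta b_iY^\top BY)\,u_i+\mathcal O\big(\delta+\max_{j<i}\|u_j\|\big),$$
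where $Y$ has columns $B^{1/2}v_j/\sqrt{b_j}$ for $j<i$.

Because $Y^\top Y=I+\mathcal O(\sqrt\delta)$, the eigenvalues of $Y^\top BY$ lie in $[\beta/2,3/2]$. Therefore, for a constant $C_1$,
$$\|u_i^+\|\le(1-q\beta^2/2)\|u_i\|+C_1K_{i-1}\delta.$$
Taking $K_1=1$ and $K_i=\max\big(1,\,2C_1/(q\beta^2)\big)K_{i-1}$ closes the induction.

The $K_i$ are now fixed functions of $(k,q)$. Hence $\theta_{ij}=\mathcal O(\delta)$, and
$$\psi_i=\mathcal O(\delta^{3/2}),\qquad F_i=b_i\sigma R_tn_i+\mathcal O(\delta).\tag{13}$$
The formula for $\nu_i$ follows because $R_t$ is orthogonal and $\sigma^2=\delta/2$. ∎

## Appendix C Erasure of the Signal

*Proof of Lemma 3.* By (8), $x_j^+$ is a linear combination of $x_j$ and the vectors $z_l^x$ with $l<j$. Induction shows that $x_j$ and $z_j^x$ remain in $E_j$.

Applying $\Pi_i$ to the update of a player $j\ge i$ gives
$$\nu_j\,\Pi_ix_j^+=m_j\,\Pi_ix_j-\eta b_j\beta\sum_{i\le l<j}\theta_{jl}\,\Pi_iz_l^x,\tag{14}$$
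where $m_j=1+\eta\beta\big(gh_j^2+(\delta+g)s_j^2+\psi_j\big)$. By (13),
$$1-\mathcal O(\delta^{3/2})\le m_j\le1+\tfrac32\beta\eta\delta.$$
For $j=i$ the sum in (14) is empty, so
$$r_i^+=r_i\,m_i/\nu_i.\tag{15}$$
Together with Lemma 2, this proves the bounds on $r_i^+/r_i$.

For general $j$, equation (14) and $\theta_{jl}=\mathcal O(\delta)$ give
$$\Lambda^{-j}\|\Pi_ix_j^+\|\le\big(m_j/\nu_j+\mathcal O(\delta/\Lambda)\big)\Phi_i.$$
Choose $\Lambda$ so that the error term is at most $\beta q\delta/2$. The factor is then at most $1+2\beta\eta\delta$.

If $s_j\ge0.99$, then $b_j^2s_j^2\ge s_j^6\ge0.94$, so $\nu_j\ge1+0.23\,q\eta\delta$. In that case the factor is at most $1-q\eta\delta/5=1-200\beta\eta\delta$.

Finally, the auxiliary update gives
$$\tfrac12\Lambda^{-j}\|\Pi_iz_j^+\|\le(1-\gamma_t/2)\Phi_i\le(1-200\beta\eta\delta)\Phi_i.\qquad∎$$

## Appendix D A Player with Finished Parents

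*Proof of Lemma 4.* Let $i$ be the player's index.

**(a)** By Lemma 2, the finished parents satisfy $x_j^\top x_l=\mathbf 1_{j=l}+\mathcal O(\delta)$. They lie in the $(i-1)$-dimensional space $E_{i-1}$, so $\sum_{j<i}x_jx_j^\top$ is within $\mathcal O(\delta)$ of the identity on that space. Moreover,
$$\theta_j=(1+\mathcal O(\sqrt\delta))\,o^\top x_j+\mathcal O(g^6),\qquad z_j^x=x_j+\mathcal O(\sqrt\delta).$$
Projecting (8) onto $E_{i-1}$ yields
$$\|o^+\|\le\big(1-\eta b\beta+\mathcal O(\sqrt\delta)\big)\|o\|+\mathcal O(g^6)\le(1-q\beta^2/2)\|o\|+\mathcal O(g^6).$$
This proves (a).

From now on $\|o\|\le g^3$. Then $\theta_j=\mathcal O(g^3)$ and $\psi=\mathcal O(g^2)$, and the sums in (9) and (10) are $\mathcal O(g^9)$. By (4),
$$\|(1-\eta a+\eta\psi)n+\eta b\sigma R_tn\|^2=\big((1-\eta a)^2+\tfrac12\eta^2\delta b^2+\mathcal O(g^2)\big)s^2.$$
Using $\eta^2\le\eta$ and $g\le\delta^2$, we obtain
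$$\nu h^+=\big(1+\eta\delta s^2-\eta\beta g\|x\|^2+\mathcal O(g^2)\big)h+\eta bg^2w_t^\top n+\mathcal O(g^9),\tag{16}$$
$$\nu s^+\le\big(1-\eta\delta(b-s^2)+\tfrac14\eta\delta b^2+\mathcal O(\delta^2)\big)s+\mathcal O(g^2|h|+g^9).\tag{17}$$

**(b)** Put $h_*=\ell^2g^6$, and suppose that $r<g$ and $|h|<h_*$. Then $b$ and $s$ are $1-\mathcal O(g^2)$. The multiplier in (16) is $1+\eta\delta+\mathcal O(g^2)$, which exceeds $\nu$. Hence, whenever (4) holds at this iteration,
$$|h+\xi|-\mathcal O(\ell g^8)\le|h^+|\le2h_*,\qquad\text{where }\xi=\frac{\eta g^2\,w_t^\top n}{1+\eta\delta}.$$

Given the past, $\xi$ has mean zero and variance at least $q^2g^{12}/20$. The conditional probability that (4) fails is smaller than every power of $g$. So $\min(h^2,4h_*^2)$ increases in conditional expectation by at least
$$q^2g^{12}/20-\mathcal O(\ell^3g^{14})\ge q^2g^{12}/40.$$
Stop as soon as $|h|\ge h_*$, or $r\ge g$, or (4) fails. By optional stopping, the expected number of iterations is $\mathcal O(h_*^2/g^{12})=\mathcal O(\ell^4)$. Markov's inequality proves (b).

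**(c)** Suppose $r<g$, so that $b$ and $h^2+s^2$ are $1-\mathcal O(g^2)$. Let $\chi=s/|h|$, which starts at most $1/h_*$.

While $\chi\le1/h_*$, we have $|h|\ge h_*/2$. By (4), the additive terms in (16) are then $\mathcal O(|h|/\ell)$. Thus
$$\nu|h^+|\ge\big(1+\eta\delta s^2-\mathcal O(1/\ell)\big)|h|,$$
$$\nu s^+\le\big(1+\eta\delta s^2-\tfrac34\eta\delta+\mathcal O(\delta^2)\big)s+\mathcal O(g^2|h|).$$
Dividing gives $\chi^+\le(1-\frac23\eta\delta)\chi+\mathcal O(g^2)$, which is at most $e^{-\eta\delta/2}\chi$ whenever $\chi\ge g$. Since $\chi$ starts below $g^{-6}$, it falls below $g$ within length $15\ell/\delta$. At that point $s\le g$.

**(d)** If $s\le g$, the multiplier in (17) is at most $1-\eta\delta\beta/2$, and the additive term is $\mathcal O(g^2)$. So $s^+\le g$.

Equations (8)–(10) now give $\|F\|=\mathcal O(g)$, and hence $\nu=1+\mathcal O(g^2)$. By (15),
$$r^+/r=1+\eta\beta gh^2+\mathcal O(g^2).$$
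When $r^2\le\frac12$, we have $0.49\le h^2\le1$. This proves (d).

**(e)** By (d), the player reaches $\|x\|^2\ge\frac12$ within length $3\ell/(\beta g)+1$. When $s\le g$ and $\|x\|^2\ge\frac12$, equations (16) and (17) give
$$\|(v^H)^+\|\le(1-\eta\beta g/3)\|v^H\|+\mathcal O(g^9).\tag{18}$$
The right side is at most $e^{-\eta\beta g/4}\|v^H\|$ if $\|v^H\|\ge g^6$, and at most $g^6$ otherwise. Therefore $\|x\|^2=1-\|v^H\|^2$ stays at least $\frac12$, and $\|v^H\|\le g^6$ holds permanently after a further length $24\ell/(\beta g)+1$.

After $\mathcal O(\ell)$ more iterations, the running average satisfies $\|z^H\|\le2g^6$. The total length is at most $28\ell/(\beta g)$. Part (a), inequality (18) and the auxiliary update show that all three conditions of Definition 2 persist. ∎
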